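# Obstructions to superlinear convergence of secant updates under a weak center-majorant condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method converges locally and Q-superlinearly under a center-majorant condition of arbitrarily slow decay. We ask whether any quasi-Newton formula does the same. We consider all smooth, scale-invariant secant updates in $\mathbb R^d$, $d\ge2$, that store one matrix and leave it unchanged after an exact prediction. Suppose the update is real analytic, or $d\ne2,4,8$. Then, for a Baire-generic $C^1$ perturbation of a nonsingular linear equation, the starting data that give Q-superlinear convergence form a meager set. For $d\ne2,4,8$ we also give an integral test, met by the majorant $(\log 1/t)^{-1/3}$, under which no such update guarantees arbitrarily small local contraction factors. For symmetric updates, $d\ge3$ may replace $d\ne2,4,8$. In the plane, by contrast, every prescribed majorant admits a smooth secant update with both convergence properties.

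**MSC:** 65H10, 90C53, 49M15

**Keywords:** Newton's method; Secant update; Majorant condition; Local convergence; Baire category; Division algebra

## 1. Introduction

This paper deals with the iterative computation of a solution $x^*$ of
$$F(x)=0,\tag{1.1}$$
where $F:\mathbb R^d\to\mathbb R^d$ is continuously differentiable and $F'(x^*)$ is invertible. Such systems describe equilibria and, when $F$ is a gradient, minimizers. The standard of comparison is Newton's method (NM),
$$x_{k+1}=x_k-F'(x_k)^{-1}F(x_k).\tag{1.2}$$

Ferreira [10] showed that the local theory of NM needs no convexity of the derivative of the majorant function. Argyros and Hilout [4] enlarged his radius of convergence by adding a center majorant $f_0$. With $\omega=f_0'+1$, their center condition reads
$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le\omega(|x-x^*|).\tag{1.3}$$
We call $\omega$ a *majorant* if it is continuous and strictly increasing on $[0,\infty)$ and $\omega(0)=0$. Every $F$ as above satisfies (1.3) with some majorant. No rate of decay is needed for NM, because (1.3) alone gives
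$$|x_{k+1}-x^*|\le\frac{2\omega(t)}{1-\omega(t)}\,t,\qquad t=|x_k-x^*|,\quad \omega(t)<1 .$$

When derivatives are expensive, NM is replaced by a secant method,
$$s_k=-B_k^{-1}F(x_k),\qquad x_{k+1}=x_k+s_k,\qquad B_{k+1}=B_k+\Delta\big(B_k,s_k,F(x_{k+1})\big).\tag{1.4}$$
A run of (1.4) *converges superlinearly* if it is well defined and either reaches $x^*$ or satisfies $|x_{k+1}-x^*|/|x_k-x^*|\to0$. The behavior of NM suggests two requirements on the starting data $(x_0,B_0)$.

- $(\mathcal P_1)$ All runs from some neighborhood of $(x^*,F'(x^*))$ converge superlinearly.
- $(\mathcal P_2)$ For each $q\in(0,1)$, all runs from some neighborhood of $(x^*,F'(x^*))$ are well defined and satisfy $|x_{k+1}-x^*|\le q|x_k-x^*|$ for all $k$.

Broyden, Dennis and Moré [7] proved both properties for the classical updates under a center-Hölder condition (see also [9], and [18] for explicit rates). Less smoothness suffices for particular formulas. Byrd and Nocedal [8] obtain superlinear convergence of BFGS from summable secant errors. Griewank [11] obtains R-superlinear convergence from strict differentiability, and An [2] uses a square-Dini condition for secant-accelerated DC iterations. The recent counterexamples in [13,14] also concern particular formulas. These results do not decide whether a better update could dispense with a rate of decay, as NM does.

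We show that no real analytic update can do so when $d\ge2$, and no smooth one when in addition $d\ne2,4,8$. The updates are only required to be scale invariant, to satisfy the secant equation, and to vanish after an exact prediction. The failure is typical in the sense of Baire category. We know of no earlier obstruction that covers all such updates.

The mechanism is the following. Steps confined to a narrow cone carry almost no information about transversal directions. An analytic update either changes the matrix in those directions anyway, and can be led away from $F'(x^*)$, or has a conserved quantity, and cannot learn $F'(x^*)$. Avoiding the first alternative requires a real division algebra of dimension $d$.

Several ideas are borrowed. Drift followed by a sudden large error is known in adaptive control as bursting [3], and our damping is a smooth form of the dead zone used there [17]. Prescribing the iterates and interpolating afterwards is a standard device, used for instance in [13,14]. Lemma 2.7 is a Baire-category analogue of the locking sequences of [5].

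Section 2 states and proves the main theorem. Section 3 gives positive results, special cases and examples.

## 2. Local convergence analysis for secant updates

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $U(z,t)$ for an open ball. Let $\mathcal V$ be the space of all real $d\times d$ matrices, or of all symmetric ones. Let $\mathcal B\subset\mathcal V$ be a nonempty open set of invertible matrices. A run is well defined as long as $\Delta$ is defined and $B_k\in\mathcal B$.

The $C^1$ maps $F:\mathbb R^d\to\mathbb R^d$ with bounded derivative taking values in $\mathcal V$ form a Banach space with norm $|F(0)|+\sup\|F'\|$. In the symmetric case these maps are gradients. Fix $A_0\in\mathcal B$. If $\sup\|A_0^{-1}F'-I\|<1$, the contraction principle gives a unique zero $x^*$, and both $x^*$ and $F'(x^*)$ depend continuously on $F$. Let $\mathcal X$ be the set of such $F$ with $F'(x^*)\in\mathcal B$. It is open and nonempty, so it is not meager.

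**Theorem 2.1.** *Let $d\ge2$. Suppose that:*

$(\mathcal H_1)$ *$\Delta(B,s,r)\in\mathcal V$ is $C^\infty$ on an open subset of $\mathcal B\times(\mathbb R^d\setminus\{0\})\times\mathbb R^d$ that contains all points with $r=0$, and $\Delta(B,\lambda s,\lambda r)=\Delta(B,s,r)$ for real $\lambda\neq0$;*

$(\mathcal H_2)$ *$\Delta(B,s,r)s=r$ and $\Delta(B,s,0)=0$.*

*Put $L_B(s)=\partial_r\Delta(B,s,0):\mathbb R^d\to\mathcal V$, and consider the further condition:*

$(\mathcal H_3)$ *for each $B\in\mathcal B$ there are nonzero $s,r$ for which the matrix $L_B(s)r$ is singular.*

*Then:*

**(a)** *$(\mathcal H_3)$ holds automatically if $d\ne2,4,8$, and in the symmetric case if $d\ge3$.*

**(b)** *Assume that $(\mathcal H_3)$ holds or that $\Delta$ is real analytic. For every $F$ outside a meager subset of $\mathcal X$, the pairs $(x_0,B_0)$ from which (1.4) converges superlinearly form a meager subset of $\mathbb R^d\times\mathcal B$. In particular, $(\mathcal P_1)$ fails for these $F$.*

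**(c)** *Assume $(\mathcal H_3)$, and let $\omega$ be a majorant with*
$$\int_{0^+}\frac{\omega(t)^3}{t\,\log(1/\omega(t))}\,dt=\infty .\tag{2.1}$$
*There are $q>0$ and a $C^1$ map $F$ satisfying (1.3), with $F'(x)\in\mathcal V$ and $F'(x^*)\in\mathcal B$, that have the following property. For some points $x_0$ arbitrarily close to $x^*$, the run with $B_0=F'(x_0)=F'(x^*)$ contains a step with $|x_{k+1}-x^*|>q|x_k-x^*|$. In particular, $(\mathcal P_2)$ fails.*

The proof is divided into eight lemmas. The first three concern the update alone. Differentiating $(\mathcal H_2)$ gives
$$(L_B(s)r)\,s=r .\tag{2.2}$$

**Lemma 2.2.** *Assertion* (a) *holds.*

**Proof.** Suppose $(\mathcal H_3)$ fails at $B$, and fix $s\neq0$. Then $(r,x)\mapsto(L_B(s)r)x$ is a bilinear map $\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ without zero divisors. By the theorem of Bott–Milnor and Kervaire [6,12], such a map exists only for $d=1,2,4,8$.

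The symmetric case follows from [1], but a direct argument is short. Let $X_i=L_B(s)e_i$ and $Q(x)=(x^TX_ix)_{i\le d}$. For $x\ne0$ the vectors $X_ix$ are independent. Hence $Q'(x)$ is invertible and $2Q(x)=Q'(x)x\ne0$. So $Q/|Q|$ is a local diffeomorphism of the unit sphere, and therefore a covering. For $d\ge3$ the sphere is simply connected, so this covering is injective. That contradicts $Q(-x)=Q(x)$. $\square$

Write $M_{s,r}B=B+\Delta(B,s,r)$. Fix $e\ne0$. For $B\in\mathcal B$ and a small parameter $\tau=(\theta_1,\theta_2,w_1,w_2,p)\in\mathbb R^2\times(\mathbb R^d)^3$, put $a=Be$ and
$$\tilde B=M_{e+p,\;\theta_2(a+w_2)}\,M_{e,\;\theta_1(a+w_1)}\,B,\qquad \Phi_\tau(B)=M_{e,\;a-\tilde Be}\,\tilde B .\tag{2.3}$$
Thus $\Phi_0(B)=B$ and $\Phi_\tau(B)e=Be$.

We call $A\in\mathcal B$ a *drift point of order $m\ge1$* if, for some $e$ and some $\tau$ with $\theta_1,\theta_2>0$,
$$\Phi_{\epsilon\tau}(B)=B+\epsilon^mX(B)+O(\epsilon^{m+1}),\qquad X(A)\ne0,\tag{2.4}$$
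uniformly for $B$ near $A$. The drift points form an open set $\mathcal B_1$. Put $\mathcal B_2=\mathcal B\setminus\overline{\mathcal B_1}$.

**Lemma 2.3.** *If $\tau\mapsto\Phi_\tau(B_*)$ has a nonzero derivative of order $n\ge1$ at $\tau=0$, then $B_*$ is a limit of drift points of order at most $n$. Under $(\mathcal H_3)$, the drift points of order at most $3$ are dense in $\mathcal B$.*

**Proof.** A nonzero polynomial cannot vanish on the open set $\{\theta_1,\theta_2>0\}$. So we can fix $\tau$ in this set such that the Taylor coefficients $X_j(B)$ of $\epsilon\mapsto\Phi_{\epsilon\tau}(B)$ satisfy $X_n(B_*)\ne0$. Given an open neighborhood of $B_*$, let $m\ge1$ be the least index for which $X_m$ does not vanish identically on it. Then $m\le n$, and each of its points with $X_m\ne0$ is a drift point of order $m$.

For the second claim, fix $B$ and write $L=L_B$. Suppose that all third derivatives of $\Phi_\tau(B)$ at $\tau=0$ vanish, for every $e$. At $\theta_1=\theta_2=0$,
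$$\partial_{\theta_2}\Phi_\tau(B)=\Pi\big(L(e+p)(a+w_2)\big),\qquad \Pi X:=X-L(e)(Xe).$$
Differentiation in $p$ and $w_2$ gives $\Pi(\partial_pL(e)w)=0$ for all $p,w$, where $\partial_p$ is the directional derivative.

Along any smooth path in $\mathbb R^d\setminus\{0\}$, the map $L$ therefore satisfies a linear equation $\dot L=LY(t)$ with a continuous $d\times d$ matrix $Y$. Since $d\ge2$, the range of $L(e)$ is independent of $e$.

Now let $X=L(s)r$ with $s,r\ne0$, so that $X\ne0$ by (2.2). For each $u\ne0$ we can write $X=L(u)r'$ with $r'\ne0$, and (2.2) gives $Xu=r'\ne0$. Hence $X$ is invertible, contrary to $(\mathcal H_3)$. $\square$

**Lemma 2.4.** *Let $\Delta$ be analytic. Each $A\in\mathcal B_2$ has an open neighborhood $\mathcal N$ carrying a continuous map $R$, constant on no nonempty open subset, such that for some $c>0$*
$$R(M_{s,r}B)=R(B)\qquad\text{whenever } |r|<c|s|\ \text{ and }\ B,\,M_{s,r}B\in\mathcal N .$$

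**Proof.** Fix a unit vector $e$. The affine space $\Sigma=\{B\in\mathcal V:Be=Ae\}$ has codimension $d$ and positive dimension. Put $R(B)=M_{e,(A-B)e}B$. This map takes values in $\Sigma$ and is the identity on $\Sigma$, so it is a submersion into $\Sigma$ near $A$.

Let $B\in\Sigma$ be near $A$. By Lemma 2.3 and analyticity, $\Phi_\tau(B)=B$ for small $\tau$. Hence
$$R(M_{u,r}M_{e,z}B)=B\tag{2.5}$$
on a nonempty open set of triples $(u,r,z)$ near $(e,0,0)$. For a small $c$ independent of $B$, the left side is analytic on the connected set $\{\frac12<|u|<2,\ |r|<c,\ |z|<c\}$. So (2.5) holds on all of this set.

The map $(B,z)\mapsto M_{e,z}B$ has derivative $(X,z)\mapsto X+L_A(e)z$ at $(A,0)$, which is bijective by (2.2). Thus every $B'\in\mathcal V$ near $A$ equals $M_{e,z}B$ for some such $B$ and $z$. Applying (2.5) with $r$ and with $0$ gives $R(M_{u,r}B')=B=R(B')$. Scale invariance finishes the proof. $\square$

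We next turn drift into actual steps of the method. A *string* is a finite sequence $(C_k,g_k)_{0\le k\le l}$, with $l\ge0$, $C_k\in\mathcal B$ and $g_k\ne0$, such that the vectors $u_k:=-C_k^{-1}g_k$ satisfy
$$C_{k+1}=M_{u_k,\,g_{k+1}}C_k,\qquad |u_{k+1}|<|u_k|/9\qquad(k<l).$$
Relative to a matrix $A$, its *defects* are
$$\xi_k:=g_{k+1}-g_k-Au_k=(C_{k+1}-A)u_k\qquad(k<l),$$
and its *final error* is $|(C_l-A)u_l|/|u_l|$. It is an *$\epsilon$-string* if $|\xi_k|<\epsilon|u_k|$ for all $k<l$.

A string is determined by $C_0$ and the $g_k$. Being an $\epsilon$-string with final error greater than a given number is an open condition on $C_0$. It is also preserved when all $g_k$ are multiplied by one nonzero scalar.

**Lemma 2.5.** *Let $A$ be a drift point of order $m$, with vector $e$. There are $b,\epsilon_0,\Gamma,\nu>0$, with $2b\|A^{-1}\|\le1$, that have the following property. Let $\epsilon_1,\epsilon_2,\ldots\in(0,\epsilon_0]$ satisfy $\sum\epsilon_i^m=\infty$, and let $g_0$ be a nonzero multiple of $Ae$. Then there is a string starting at $(A,g_0)$, made of finitely many blocks of six steps and one closing step, such that:*

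1. *in block $i$ we have $|\xi_k|<\Gamma\epsilon_i|u_k|$, and the block multiplies $|u_k|$ by at least $\epsilon_i^\nu$;*
2. *the defect of the closing step can be made arbitrarily small without changing the blocks;*
3. *$\|C_l-A\|\le2b$, and the final error exceeds $b$.*

**Proof.** Let $\tau$ be as in (2.4), $a=Ae$ and $\Sigma=\{B\in\mathcal V:Be=a\}$. For $C_0\in\Sigma$ near $A$ define
$$\hat u_0=e,\qquad C_{j+1}=M_{\hat u_j,\,\lambda_jv_j}C_j,\qquad \hat u_{j+1}=C_{j+1}^{-1}v_j,$$
with the following data, where $\epsilon,\eta$ are small and $v$ is near $a$.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\lambda_j$ | $\epsilon\theta_1$ | $\epsilon\eta$ | $\epsilon\theta_2$ | $\epsilon\eta$ | $-\epsilon(\theta_1+\theta_2)$ | $\epsilon\eta$ |
| $v_j$ | $a+\epsilon w_1$ | $C_1(e+\epsilon p)$ | $a+\epsilon w_2$ | $C_3e$ | $v$ | $a$ |

Since $C_6=C_0$ at $\epsilon=0$, the function $(C_6e-a)/\epsilon$ is smooth in $(C_0,\epsilon,\eta,v)$. By (2.2) it equals $(\theta_1+\theta_2)(a-v)$ at $\epsilon=\eta=0$. The implicit function theorem gives a smooth $v(C_0,\epsilon,\eta)$, with $v(C_0,0,0)=a$, for which $C_6\in\Sigma$. Then $\hat u_6=e$.

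For $\eta=0$ the odd steps leave the matrix unchanged, $\hat u_2=e+\epsilon p$ and $\hat u_4=e$. Hence $C_6=\Phi_{\epsilon\tau}(C_0)$ in that case. We now set $\eta=\epsilon^{m+1}$ and obtain
$$C_6=C_0+\epsilon^mX(C_0)+O(\epsilon^{m+1}),\qquad C_j=C_0+O(\epsilon),\qquad \hat u_j=e+O(\epsilon).\tag{2.6}$$

Write $g_0=-\sigma_0a$, and put $g_{j+1}=\sigma_j\lambda_jv_j$ and $\sigma_{j+1}=-\lambda_j\sigma_j$. By scale invariance, for small $\epsilon>0$ this is a string with $u_j=\sigma_j\hat u_j$. Because $(C_0-A)e=0$, (2.6) gives $|\xi_j|=O(\epsilon)|u_j|$. The ratio $|u_6|/|u_0|$ is a positive constant times $\epsilon^{3m+9}$, so $\nu=3m+10$ works. Finally, $g_6$ is a multiple of $a$, so blocks can be concatenated.

Choose a linear functional $\ell$ with $\ell(X(A))=2$. For small $b$ and $\epsilon_0$, every block that starts within distance $b$ of $A$ increases $\ell$ by at least $\epsilon^m$ and ends within distance $3b/2$. Since $\sum\epsilon_i^m=\infty$, some block ends at a matrix $C\in\Sigma$ with $b<\|C-A\|\le3b/2$.

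Take a unit vector $u$ with $|(C-A)u|>b$, and close the string with $g_l=\lambda Cu$. The defect of this step is $g_l$, because $(C-A)e=0$. As $\lambda\downarrow0$ we have $C_l\to C$ and $u_l/|u_l|\to-u$. This proves 2 and 3. $\square$

Strings are realized by interpolation. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. There is a constant $K$ such that the Hessian of $\chi(|x|/t)\,c^Tx$ has norm at most $K|c|/t$.

**Lemma 2.6.** *Let a $C^1$ map $F$, a point $y_0$, a string and a number $t_0>9|u_0|$ be given. Put $y_{k+1}=y_k+u_k$, $t_{k+1}=|u_k|$ and*
$$c_0=g_0-F(y_0),\qquad c_k=g_k-g_{k-1}-\big(F(y_k)-F(y_{k-1})\big)\quad(1\le k\le l).$$
*There is a map $G$, differing from $F$ by a smooth gradient, such that:*

1. *$G=F$ outside $U(y_0,t_0)$, and $G-F$ is constant on $U(y_l,t_l/2)$;*
2. *$G(y_k)=g_k$ for $0\le k\le l$;*
3. *$\|G'-F'\|\le K|c_k|/t_k$ on the shell $t_k/2<|x-y_k|<t_k$, and $G'=F'$ off these $l+1$ shells.*

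**Proof.** Take
$$G(x)=F(x)+\sum_{k=0}^l\nabla\big[\chi(|x-y_k|/t_k)\,c_k^T(x-y_k)\big].$$
We have $U(y_{k+1},t_{k+1})\subset U(y_k,t_k/2)$ and $y_k\notin U(y_{k+1},t_{k+1})$. So the shells are disjoint, and $G(y_k)=F(y_k)+c_0+\dots+c_k=g_k$. The other claims follow from the choice of $\chi$. $\square$

We turn to assertion (b). Let $\mathcal T=\mathcal X\times\mathbb R^d\times\mathcal B$ be the space of triples $(F,x_0,B_0)$. Let $\mathcal O_n$ be the set of triples whose run is defined up to $x_n$, with $F(x_k)\ne0$ for $k<n$. This set is open, and on it the run up to $x_n$ depends continuously on the triple.

**Lemma 2.7.** *Outside a meager subset of $\mathcal T$, every superlinearly convergent run is infinite and satisfies $B_k\to F'(x^*)$ and $F'(x^*)\notin\mathcal B_1$.*

**Proof.** The equation $F(x_n)=0$ defines a relatively closed subset of $\mathcal O_n$. It has empty interior, since $F$ can be perturbed near $x_n$ alone. So the terminating runs form a meager set.

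For rational $q>0$ and $N\in\mathbb N$, let $\mathcal W_{q,N}$ be the set of triples that, for some $k\ge N$, lie in $\mathcal O_{k+1}$ and satisfy $|F(x_{k+1})|>q|s_k|$. This set is open, so its boundary is nowhere dense.

Take a triple outside all these boundaries whose run is infinite and converges superlinearly. Put $A=F'(x^*)$ and fix $q$. Since $|F(x_{k+1})|/|s_k|\to0$, the triple lies outside $\mathcal W_{q,N}$ for some $N$, and hence outside its closure. Choose $\epsilon\in(0,q)$ so that
$$G\in\mathcal X\ \text{ and }\ (G,x_0,B_0)\notin\mathcal W_{q,N}\qquad\text{whenever }\|G-F\|\le4K\epsilon .\tag{2.7}$$

*Claim: for all large $n$, no $\epsilon$-string with $C_0=B_{n-1}$ has final error greater than $2q$.*

Put $t_0=|x_{n-1}-x^*|/2$. For large $n\ge N$, superlinear convergence gives $t_0\le1$ and $|F(x_n)|<\epsilon t_0$. Moreover, the ball $U(x_n,t_0)$ contains no earlier iterate, and $\|F'-A\|\le\epsilon$ on it.

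Suppose such a string exists. Multiply its vectors by $\lambda>0$, and replace $C_0$ by $M_{s_{n-1},\lambda g_0}B_{n-1}$, which tends to $B_{n-1}$ as $\lambda\to0$. For small $\lambda$ the result is still an $\epsilon$-string with final error greater than $2q$. Keeping the same notation for it, we also have $9|u_0|<t_0$ and $|g_0-F(x_n)|<\epsilon t_0$.

Apply Lemma 2.6 with $y_0=x_n$. Then $|c_k|\le2\epsilon t_k$ for all $k$, so $\|G-F\|\le4K\epsilon$. The run of $G$ agrees with that of $F$ up to $x_n$ and then follows the string. At its end,
$$|G(y_{l+1})|=|g_l+F(y_{l+1})-F(y_l)|\ge|(A-C_l)u_l|-\epsilon|u_l|>q|u_l| .$$
This contradicts (2.7) and proves the claim.

For strings with $l=0$ the claim says that $\|B_{n-1}-A\|\le2q$. Since $q$ is arbitrary, $B_n\to A$.

Suppose that $A$ is a drift point, and choose $2q<b$. Lemma 2.5, with small constant $\epsilon_i$, gives an $\epsilon$-string from $A$ with final error greater than $2q$. By openness its vectors give such a string from $B_{n-1}$ for all large $n$, contrary to the claim. $\square$

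**Lemma 2.8.** *Assertion* (b) *holds.*

**Proof.** For $E\in\mathcal V$ and small $t>0$, add to $F$ the map $\chi(|x-x^*|/t)E(x-x^*)$. In the symmetric case add instead the gradient of $\frac12\chi(|x-x^*|/t)(x-x^*)^TE(x-x^*)$. This perturbation has norm $O(\|E\|)$ and vanishes outside $U(x^*,t)$. It keeps the zero $x^*$ and replaces $F'(x^*)$ by $F'(x^*)+E$.

It follows that the triples with $F'(x^*)\in\partial\mathcal B_1$ form a nowhere dense set. By Lemma 2.7, it remains to treat the infinite superlinear runs with $B_k\to F'(x^*)\in\mathcal B_2$. Under $(\mathcal H_3)$ there are none, since $\mathcal B_2=\emptyset$ by Lemma 2.3.

If $\Delta$ is analytic, cover $\mathcal B_2$ by countably many neighborhoods $\mathcal N$ from Lemma 2.4. For a remaining run, choose one that contains $F'(x^*)$. Then $R(B_k)$ is eventually constant, so for some $N$
$$R(B_N)=R(F'(x^*)).\tag{2.8}$$
For fixed $\mathcal N$ and $N$, this equation defines a relatively closed subset of the open set of triples in $\mathcal O_{N+1}$ with $B_N,F'(x^*)\in\mathcal N$. This subset has empty interior. Indeed, for small $t$ the perturbation above leaves $B_N$ unchanged, while arbitrarily small choices of $E$ change the right side of (2.8).

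Hence the superlinearly convergent triples are meager in $\mathcal T$. The Kuratowski–Ulam theorem [16, Theorem 15.1] states that a meager subset of $\mathcal X\times Y$, with $Y$ second countable, has meager sections over all points outside a meager subset of $\mathcal X$. Taking $Y=\mathbb R^d\times\mathcal B$ gives (b). $\square$

**Lemma 2.9.** *Assertion* (c) *holds.*

**Proof.** By Lemma 2.3 there is a drift point $A$ of order $m\le3$. Let $b,\Gamma,\nu$ be as in Lemma 2.5. For large $j$ define $T_j$, $\varepsilon_j$ and $n_j$ by
$$\omega(T_j)=2^{-j},\qquad \varepsilon_j=\frac{2^{-j-1}}{K\Gamma\|A^{-1}\|},\qquad n_j=\left\lfloor\frac{\log(T_j/T_{j+1})}{\nu\log(1/\varepsilon_j)}\right\rfloor .$$
Splitting (2.1) at the points $T_j$ gives $\sum_j8^{-j}j^{-1}\log(T_j/T_{j+1})=\infty$. Hence $\sum_j n_j\varepsilon_j^m=\infty$.

Fix a large $j_0$. Apply Lemma 2.5 with $|u_0|=4T_{j_0}$, using the value $\varepsilon_j$ exactly $n_j$ times for $j=j_0,j_0+1,\dots$. Since $\varepsilon_j^{\nu n_j}\ge T_{j+1}/T_j$, all steps in blocks with parameter $\varepsilon_j$ have length at least $4T_{j+1}$.

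Apply Lemma 2.6 to the map $x\mapsto Ax$, with $t_0=10|u_0|$ and with $y_0$ chosen so that $Ay_l=g_l$. Then $c_k=\xi_{k-1}$ for $k\ge1$, and $c_0=-\sum\xi_k$. We have $|y_l|\le2|u_l|$, and backward induction gives $|y_k|\le2|u_k|<t_k/4$. So $G(x)=Ax$ near $0$, and the $k$th shell lies in $\{|x|\ge t_k/4\}$.

On the shell of a step with parameter $\varepsilon_j$ we therefore have
$$\|A^{-1}(G'(x)-A)\|\le\|A^{-1}\|K\Gamma\varepsilon_j=\omega(T_{j+1})\le\omega(|x|).$$
If the closing defect is small enough, the bound $\omega(|x|)$ holds on the last shell as well. It also holds on the outermost shell, because $|c_0|\le2\Gamma\varepsilon_{j_0}|u_0|$. Thus $G$ satisfies (1.3) with $x^*=0$.

The point $y_0$ lies in no shell, so $G'(y_0)=A$. The run from $(y_0,A)$ follows the string, and
$$|y_{l+1}|=|A^{-1}(A-C_l)u_l|>\frac{b}{\|A\|}|u_l|\ge q|y_l|,\qquad q:=\frac b{2\|A\|}.$$

The perturbation $G(x)-Ax$ vanishes near $0$ and outside $U(0,13|u_0|)$, and all $y_k$ are nonzero. Repeat the construction along a sequence $j_0\to\infty$, so fast that each new ball misses the earlier perturbations and iterates. Adding all these perturbations to $Ax$ gives a map $F$ that has all these runs and satisfies (1.3). That bound also shows that $F$ is $C^1$ at $0$. $\square$

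Lemmas 2.2, 2.8 and 2.9 prove Theorem 2.1.

**Remark 2.10.** (a) Assertion (b) concerns Q-superlinear convergence. It does not exclude convergence, or R-superlinear convergence as in [11].

(b) Assertion (c) concerns $(\mathcal P_2)$ only, and we do not claim that the exponent in (2.1) is optimal.

(c) Only the center condition (1.3) is imposed on $F$. The additional radial majorant condition of [4,10] is not.

(d) Formulas that are not smooth at $r=0$, such as SR1, lie outside the theorem. So do methods that store earlier steps.

## 3. Special cases and applications

### 3.1. Convergence under a prescribed majorant

The dimension restriction and the secant equation both matter in Theorem 2.1(c). Given a majorant $\omega$, let $h:[0,\infty)\to[0,\frac12]$ be a nondecreasing smooth function of $\rho^2$, positive for $\rho>0$, such that
$$\int_0^1\omega(t)\,h\big(\sqrt{\omega(t)}\big)\,\frac{dt}t<\infty .\tag{3.1}$$

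Such a function always exists. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $h(\rho)=\sum_{j\ge1}\kappa_j\psi(\rho^2/\omega(2^{-j}))$, with $0<\kappa_j\le2^{-j-1}$ small enough for convergence in $C^\infty$. Then $h(\sqrt{\omega(2^{-j})})\le2^{-j}$, which gives (3.1).

Identify $\mathbb R^2$ with $\mathbb C$. A real matrix acts as $z\mapsto\alpha z+\beta\bar z$, has norm $|\alpha|+|\beta|$, and is symmetric exactly when $\alpha$ is real. With $h=h(|r|/|s|)$, define
$$\Delta z=(1-h)\frac rs\,z+h\,\frac r{\bar s}\,\bar z ,\tag{3.2}$$
and, in the symmetric case,
$$\Delta z=\mu z+\frac{r-\mu s}{\bar s}\,\bar z,\qquad \mu=h\operatorname{Re}\frac rs .\tag{3.3}$$
Both satisfy $(\mathcal H_1)$ and $(\mathcal H_2)$. Formula (3.2) lies between the complex secant method ($h=0$) and Broyden's update ($h=\frac12$).

In any dimension, consider also the relaxed Broyden update (compare [15])
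$$\Delta=h\,rs^T/|s|^2 .\tag{3.4}$$
It satisfies $(\mathcal H_1)$ and $(\mathcal H_2)$ except for the secant equation $\Delta s=r$.

**Proposition 3.1.** *Let $F$ satisfy (1.3), with $F'(x^*)\in\mathcal B$, and let $h$ be as above. Then $(\mathcal P_1)$ and $(\mathcal P_2)$ hold for the following updates:*

- *(3.2), for $d=2$ and general matrices;*
- *(3.3), for $d=2$ and symmetric matrices;*
- *(3.4), for every $d$ and general matrices.*

**Proof.** Let $A=F'(x^*)$ and $q\le\frac12$. Choose $c>0$ with $16c\|A\|\le1$ and with the following property. If $B\in\mathcal V$, $\|B-A\|\le2c$ and $\|A\|\omega(|x-x^*|)\le c$, then $B\in\mathcal B$ and the step from $(x,B)$ reduces the error by the factor $q$.

Let $|x_0-x^*|<\delta$ and $\|B_0-A\|<\delta$, and suppose the run does not terminate. Put
$$E_k=B_k-A,\qquad \omega_k=\omega(2^{-k}\delta),\qquad \epsilon_k=\|A\|\omega_k .$$
At step $k$ write $u=s_k/|s_k|$, $r=F(x_{k+1})/|s_k|$ and $\rho_k=|r|$. As long as the errors are at least halved at each step, (1.3) gives $r=\xi-E_ku$ with $|\xi|\le\epsilon_k$.

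We claim that there are quantities $V_k\ge0$ such that, for $k\ge1$ and $\sqrt{V_k}+\epsilon_0\le c$,
$$\|E_k\|\le2\sqrt{V_k}+\epsilon_0,\qquad V_{k+1}\le V_k+h(\rho_k)\big(\tfrac14\omega_{k-1}-\tfrac12\rho_k^2\big).\tag{3.5}$$

In the plane write $E_kz=\alpha_kz+\beta_k\bar z$. The secant equation at the preceding step gives $\big||\alpha_k|-|\beta_k|\big|\le\epsilon_{k-1}$.

For (3.2) take $V_k=|\beta_k|^2$. With $v=ru$ we have $\beta_{k+1}=\beta_k+hv$ and $|\beta_k+v|=|\xi-\alpha_ku|\le|\beta_k|+2\epsilon_{k-1}$. Now (3.5) follows from the identity
$$|\beta+hv|^2=(1-h)|\beta|^2+h|\beta+v|^2-h(1-h)|v|^2 .$$

For (3.3) take $V_k=\alpha_k^2$. With $v=r\bar u$ we have $\alpha_{k+1}=\operatorname{Re}(\alpha_k+hv)$ and $|\alpha_k+v|\le|\alpha_k|+2\epsilon_{k-1}$, so the same identity applies.

For (3.4) let $V_k$ be the squared Frobenius norm of $E_k$. Then
$$V_{k+1}-V_k=2h\,r^T(\xi-r)+h^2\rho_k^2\le h\big(\epsilon_k^2-\tfrac12\rho_k^2\big),$$
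and $\epsilon_k^2\le\omega_{k-1}/4$. This proves the claim.

Since $h$ is nondecreasing, (3.5) yields
$$V_{k+1}\le V_k+\tfrac14\omega_{k-1}h(\sqrt{\omega_{k-1}})-\tfrac14\rho_k^2h(\rho_k).$$
As $\delta\to0$, both $\epsilon_0$ and $V_1$ tend to zero. By (3.1), so does $\sum_k\omega_kh(\sqrt{\omega_k})$. For small $\delta$, induction therefore gives $\sqrt{V_k}+\epsilon_0\le c$ for all $k\ge1$, which proves $(\mathcal P_2)$.

Summation also gives $\sum\rho_k^2h(\rho_k)<\infty$, so $\rho_k\to0$. Thus $|F(x_{k+1})|=o(|x_k-x^*|)$, and $(\mathcal P_1)$ follows because $A$ is invertible. $\square$

### 3.2. Convergence under logarithmic-type conditions

**Corollary 3.2.** *Let $\omega$ satisfy (2.1). Call an update successful if it satisfies $(\mathcal H_1)$ and $(\mathcal H_2)$ and has both $(\mathcal P_1)$ and $(\mathcal P_2)$ for every $F$ satisfying (1.3), $F'(x)\in\mathcal V$ and $F'(x^*)\in\mathcal B$.*

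1. *In the symmetric case, a successful update exists if and only if $d\le2$.*
2. *For general matrices, one exists if $d\le2$, and none exists if $d\notin\{1,2,4,8\}$.*

**Proof.** For $d=1$, the number $B_{k+1}$ is a divided difference of $F$. By (1.3) its relative error is at most $\omega(\max\{|x_k-x^*|,|x_{k+1}-x^*|\})$, which gives both properties. For $d=2$ use Proposition 3.1. The negative statements are Theorem 2.1(a),(c). $\square$

For general matrices and $d=4,8$ we leave the existence question open. A successful update there would have to violate $(\mathcal H_3)$.

**Example 3.3.** Let $\omega(t)=(\log1/t)^{-\gamma}$ near $0$, with $\gamma>0$. The substitution $x=\log(1/t)$ shows that (2.1) holds exactly when $\gamma\le\frac13$. For $\gamma=\frac13$, NM converges locally and superlinearly in every dimension, while in $\mathbb R^3$ no secant update is successful.

In $\mathbb R^2$, the rational update (3.2) with
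$$h(\rho)=\frac{\rho^6}{2(1+\rho^6)}$$
is successful for this majorant, since the integrand in (3.1) is at most $\omega(t)^4/t$. Being analytic, it still fails on generic $C^1$ maps by Theorem 2.1(b).

**Example 3.4.** Broyden's two updates, the Powell symmetric Broyden (PSB) update, and the Broyden class with constant parameter are rational and have no pole at $r=0$. For the last family, which contains BFGS and DFP, take $\mathcal B$ to be the positive definite cone. Each of them has $L_B(s)r$ of rank one for $r=Bs$, or for $r=s$ in the case of PSB. So $(\mathcal H_3)$ holds in every dimension $d\ge2$.

For Broyden's first update, take $e=e_1$ and $\tau=(1,1,0,0,e_2)$. Then (2.3) gives exactly
$$\Phi_{\epsilon\tau}(B)=B+\frac{\epsilon^2}{1+\epsilon^2}\,(Be_1)e_2^T .$$
The first column returns to its initial value, while the second moves in the same direction at every repetition.

## References

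[1] J.F. Adams, P.D. Lax, R.S. Phillips, On matrices whose real linear combinations are nonsingular, Proc. Amer. Math. Soc. 16 (1965) 318–322.

[2] N.T. An, Secant acceleration of DC iterations, arXiv:2612.00895 (2026).

[3] B.D.O. Anderson, Adaptive systems, lack of persistency of excitation and bursting phenomena, Automatica 21 (1985) 247–258.

[4] I.K. Argyros, S. Hilout, Improved local convergence of Newton's method under weak majorant condition, J. Comput. Appl. Math. 236 (2012) 1892–1902.

[5] L. Blum, M. Blum, Toward a mathematical theory of inductive inference, Inform. Control 28 (1975) 125–155.

[6] R. Bott, J. Milnor, On the parallelizability of the spheres, Bull. Amer. Math. Soc. 64 (1958) 87–89.

[7] C.G. Broyden, J.E. Dennis, J.J. Moré, On the local and superlinear convergence of quasi-Newton methods, J. Inst. Math. Appl. 12 (1973) 223–245.

[8] R.H. Byrd, J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, SIAM J. Numer. Anal. 26 (1989) 727–739.

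[9] J.E. Dennis, J.J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, Math. Comp. 28 (1974) 549–560.

[10] O.P. Ferreira, Local convergence of Newton's method under majorant condition, J. Comput. Appl. Math. 235 (2011) 1515–1522.

[11] A. Griewank, The global convergence of partitioned BFGS on problems with convex decompositions and Lipschitzian gradients, Math. Program. 50 (1991) 141–175.

[12] M.A. Kervaire, Non-parallelizability of the $n$-sphere for $n>7$, Proc. Natl. Acad. Sci. USA 44 (1958) 280–283.

[13] B. Liu, C. Li, Z. Wen, The minimum Q-order of BFGS with exact line search is one, arXiv:2609.00596 (2026).

[14] B. Liu, Z. Wang, Z. Wen, L. Zhang, Y. Yuan, On the nonconvergence of the DFP method, arXiv:2608.21708 (2026).

[15] J.J. Moré, J.A. Trangenstein, On the global convergence of Broyden's method, Math. Comp. 30 (1976) 523–540.

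[16] J.C. Oxtoby, Measure and Category, second ed., Springer, New York, 1980.

[17] B.B. Peterson, K.S. Narendra, Bounded error adaptive control, IEEE Trans. Automat. Control 27 (1982) 1161–1168.

[18] A. Rodomanov, Yu. Nesterov, New results on superlinear convergence of classical quasi-Newton methods, J. Optim. Theory Appl. 188 (2021) 744–769.
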